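\documentclass{amsproc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fp}{\mathfrak{p}}

\begin{document}

\title[Eigenvalues of Husimi trees]{On the eigenvalues of Husimi trees and the atoms of irregular Husimi graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every cycle length $\ell\ge3$ we determine which numbers are eigenvalues of finite Husimi trees. In the directed case they are the algebraic integers whose $\ell$-th power has no negative real conjugate. In the undirected case they are the totally real algebraic integers that satisfy a divisibility condition and a congruence modulo $2$. Each of these numbers has an eigenspace of linear dimension in the corresponding irregular (Poissonian) ensemble, at every mean connectivity. In particular, every disc in the complex plane contains a positive fraction of the directed spectrum, so the hypotrochoid boundary of regular Husimi graphs has no counterpart there. No other number has an eigenspace of linear dimension in the directed ensemble for any $\ell\ge3$, or in the undirected ensemble for $\ell=3$.
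\end{abstract}

\maketitle

\section{Introduction}

Short cycles are common in networks and leave visible traces in their spectra. Husimi graphs, in which cycles of a fixed length $\ell$ are glued together in a tree-like way, are the simplest model in which these traces can be computed.

Boll\'e, Metz and Neri \cite{BMN}, building on \cite{MNB}, derived resolvent equations for regular and irregular Husimi graphs. For regular undirected graphs they obtained algebraic formulas for the spectral density. For regular directed graphs they found a hypotrochoid as the spectral boundary when $\ell=3,4$, and conjectured the same for all $\ell$. Hypotrochoids have since appeared in other matrix ensembles \cite{ARS}, and the limiting law of random regular digraphs without prescribed cycles has now been proved \cite{HH}. The irregular ensemble was treated in \cite{BMN} numerically, by comparing graphs made of triangles with Erd\H os--R\'enyi graphs. One may ask how much of the description by densities and boundary curves extends to it.

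In the absence of cycles, it is well known that finite clusters produce delta peaks, or atoms, in the spectrum \cite{CCFST}. Estes \cite{Estes} showed that every totally real algebraic integer is an eigenvalue of a graph. Salez \cite{S15} showed that the graph can be a tree, so that these numbers are exactly the atoms of sparse Erd\H os--R\'enyi graphs. He later described the atoms of general unimodular trees \cite{S20}. These two papers are the closest to the present one. The eigenvalues of directed Husimi trees are the zeros of matching polynomials of hypertrees (see \cite{KL}), and bounds on their modulus are known \cite{WWF}. To our knowledge the set of eigenvalues has not been determined for any $\ell\ge3$, with or without orientation.

Here we determine both sets for every $\ell\ge3$ (Theorems \ref{thm:und} and \ref{thm:dir}). The undirected answer differs from that for trees, because a cycle creates obstructions at prime numbers. For instance, neither $\sqrt2$ nor the golden ratio is an eigenvalue of a tree of triangles, and for every eigenvalue $\lambda$ of a tree of pentagons, $\lambda-1$ is an algebraic unit. The main work is to produce a tree whenever no obstruction is present. From \cite{S15} we take the idea of showing that the cavity fields at a fixed $\lambda$ form an additive group. We then study this group one prime at a time.

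These trees give lower bounds on multiplicities in the irregular ensembles. As a result, the undirected spectrum has atoms in every interval, and the directed spectrum has macroscopic weight in every disc. We also prove that the list of macroscopic eigenspaces is complete, at all connectivities, for directed cycles of any length and for undirected triangles (Theorems \ref{thm:direns} and \ref{thm:undens}). Thus the two spectra compared numerically in \cite{BMN} have different sets of atoms.

\section{Ensembles of graphs}

\subsection{Husimi trees and irregular Husimi graphs}
Throughout, $\ell\ge3$. A \emph{Husimi tree} is built from a single vertex by repeatedly attaching a new $\ell$-cycle at one existing vertex. It is finite unless we say otherwise, and the single vertex counts as one. In a \emph{directed} Husimi tree each cycle is oriented cyclically. Eigenvalues are those of the adjacency matrix.

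In the \emph{irregular ensemble} each possible undirected, or directed, $\ell$-cycle on $N$ vertices is included independently. The probability is chosen so that a vertex lies on $c>0$ cycles on average, and $A$ is the sum of the adjacency matrices of the included cycles. In \cite{BMN} the cycles are also required to be edge-disjoint. This event has probability bounded away from zero, so imposing it changes none of our statements.

As $N\to\infty$ the graph converges locally, in probability, to the possibly infinite Husimi tree $\mathcal T$ in which each vertex carries an independent Poisson$(c)$ number of new cycles. In the undirected case we use two standard facts, both recalled in \cite[Section 1]{S20}:
\begin{itemize}
\item the adjacency operator of a unimodular random graph, such as $\mathcal T$, is almost surely essentially self-adjoint;
\item along a locally convergent sequence of finite graphs, the eigenvalue distribution converges in the Kolmogorov metric to the expected spectral measure at the root of the limit.
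\end{itemize}
We denote this measure for $\mathcal T$ by $\rho$. By the second fact, its atoms are totally real algebraic integers.

\subsection{The resolvent equations}
For a rooted Husimi tree $T$, let $\phi_T(x)$ be its characteristic polynomial and $\phi_T^\circ(x)$ that of $T$ with the root deleted. The \emph{self-energy} is $\sigma_T=x-\phi_T/\phi_T^\circ$, so the resolvent at the root is $1/(x-\sigma_T)$. A single vertex has $\phi^\circ=1$ and $\sigma=0$.

All rooted Husimi trees arise from two operations. The first identifies the roots of two trees. It multiplies their polynomials $\phi^\circ$ and adds their self-energies. The second passes a cycle through a new root and the roots of $T_1,\dots,T_{\ell-1}$. With $a_j=x-\sigma_{T_j}$, the Schur complement formula gives
\begin{equation}\label{eq:cycle}
\phi_T^\circ=K(a)\prod_j\phi_{T_j}^\circ,\qquad \sigma_T=R(a).
\end{equation}
In the directed case $K=a_1\cdots a_{\ell-1}$ and $R=1/K$. In the undirected case, write $[a_i,\dots,a_j]$ for the tridiagonal determinant with this diagonal and with off-diagonal entries $-1$. Then
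\begin{gather}
K=[a_1,\dots,a_{\ell-1}],\quad P=[a_2,\dots,a_{\ell-1}],\quad \tilde P=[a_1,\dots,a_{\ell-2}],\nonumber\\
R=\frac{P+\tilde P+2}{K},\qquad \frac{\partial R}{\partial a_1}=-\Big(\frac{P+1}{K}\Big)^2.\label{eq:R}
\end{gather}
These are the resolvent equations of \cite{BMN}. As identities in $x$ they hold over any field.

\begin{lemma}\label{lem:X}
Fix the directed or the undirected case, and suppose that no Husimi tree has the eigenvalue $\lambda$. Then
\[
X=\{\sigma_T(\lambda)/\lambda:\ T\text{ a rooted Husimi tree}\}
\]
is well defined and closed under addition, $0\in X$ and $1\notin X$. If $a_j=\lambda(1-t_j)$ with all $t_j\in X$, then $K(a)\ne0$ and $R(a)/\lambda\in X$. Every element of $X$ is a sum of such values.
\end{lemma}

\begin{proof}
The single vertex shows that $\lambda\ne0$. Two copies of $T$ glued at the root have characteristic polynomial $\phi_T^\circ(2\phi_T-x\phi_T^\circ)$. Hence both $\phi_T(\lambda)$ and $\phi^\circ_T(\lambda)$ are nonzero for all $T$. The rest follows from the two operations.
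\end{proof}

To prove that $\lambda$ is an eigenvalue, we assume the contrary and show that $1\in X$. The general facts needed for this are in Appendix \ref{app}. They involve the map
\[
g(t)=\frac1{\mu(1-t)},
\]
where $\mu=\lambda^2$ in the undirected case and $\mu=\lambda^\ell$ in the directed case.

\section{Spectral analysis of undirected Husimi graphs}

We first state the arithmetic conditions and prove that they are necessary. We then prove sufficiency, by studying $X$ at the real places and at the primes. Finally we pass to the irregular ensemble.

\subsection{The eigenvalues of undirected Husimi trees}
Define monic integer polynomials in $x=2\cos\theta$ by
\[
U_n=\frac{\sin(n+1)\theta}{\sin\theta},\qquad
M_\ell=\begin{cases}2\cos\big((\ell/2-1)\theta\big),&\ell\text{ even},\\
\cos\big((\ell/2-1)\theta\big)/\cos(\theta/2),&\ell\text{ odd}.\end{cases}
\]
Thus $U_n=[x,\dots,x]$ with $n$ entries, and $M_3,\dots,M_6$ are $1$, $x$, $x-1$, $x^2-2$.

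\begin{theorem}\label{thm:und}
For $\ell\ge3$, the set $\Lambda_\ell$ of eigenvalues of finite undirected Husimi trees consists of the totally real algebraic integers $\lambda$ such that
\begin{itemize}
\item[(i)] $M_\ell(\lambda)$ divides $\lambda$ in the ring of algebraic integers, and
\item[(ii)] the minimal polynomial $f$ of $\lambda$ divides $x\,U_{\ell-1}(x)^n$ modulo $2$ for some $n$.
\end{itemize}
\end{theorem}

For short cycles the conditions read as follows, with congruences modulo $2$ and some $k\ge0$:
\begin{itemize}
\item $\ell=3$: $f\equiv(x+1)^k$ or $x(x+1)^k$;
\item $\ell=4$: $f\equiv x^k$;
\item $\ell=5$: $f(1)=\pm1$, and $f\equiv(x^2+x+1)^k$ or $x(x^2+x+1)^k$.
\end{itemize}

We need four properties of the polynomials.
\begin{itemize}
\item[(a)] $M_\ell$ divides $U_{\ell-1}+x$, and $(U_{\ell-2}+1)/U_{\ell-1}=M_\ell/M_{\ell+2}$.
\item[(b)] The ideal $(M_\ell,M_{\ell+2})$ of $\Z[x]$ contains $2$ and $x$.
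\item[(c)] Modulo $2$, $M_{\ell+2}^2$ equals $U_{\ell-1}$ for odd $\ell$ and $xU_{\ell-1}$ for even $\ell$.
\item[(d)] $M_\ell(0)=\pm1$ for odd $\ell$. Moreover $M_{2m}=\pm2+O(x^2)$ for odd $m$, and $M_{2m}=\pm(m-1)x+O(x^3)$ for even $m$.
\end{itemize}
Property (a) is the formula for a sum of two sines. Properties (b) and (d) follow from $M_{\ell+2}=xM_\ell-M_{\ell-2}$, with $M_1=M_3=1$, $M_2=2$ and $M_4=x$. For (c), substitute $x=w+w^{-1}$. By (a), a single cycle has self-energy
\begin{equation}\label{eq:bare}
R(x,\dots,x)=2M_\ell/M_{\ell+2}.
\end{equation}

\subsection{Necessity of the conditions}
Eigenvalues of symmetric integer matrices are totally real algebraic integers. Over $\mathbb F_2$ the expression \eqref{eq:bare} vanishes. By induction on \eqref{eq:cycle}, a tree with $n$ cycles satisfies
\begin{equation}\label{eq:mod2}
\phi_T^\circ\equiv U_{\ell-1}^n,\qquad \phi_T\equiv x\,U_{\ell-1}^n\pmod 2.
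\end{equation}
This proves (ii).

Suppose that (i) fails, so that $|M_\ell(\lambda)|<|\lambda|\le1$ for some non-Archimedean absolute value. Then $|U_{\ell-1}(\lambda)|=|\lambda|$ by (a), and $|M_{\ell+2}(\lambda)|\ge|2|$ by (b). Using (a) again, $|2U_{\ell-2}(\lambda)+2|<|\lambda|^2$. Now let $a_j=\lambda b_j$ with $|b_j-1|<1$. We have
\[
|K-U_{\ell-1}(\lambda)|<|\lambda|,\qquad |P+\tilde P-2U_{\ell-2}(\lambda)|<|\lambda|^2 .
\]
This is clear if $|\lambda|=1$. If $|\lambda|<1$, then $\ell$ is even by (d), and it holds because the monomials of $K$ have odd degree and those of $P,\tilde P$ have even degree. Thus $|K|=|\lambda|$ and $|R|<|\lambda|$. By induction, $\phi_T^\circ(\lambda)\ne0$ and $|\sigma_T(\lambda)|<|\lambda|$ for every $T$. Hence $\phi_T(\lambda)\neq0$.

\subsection{Sufficiency: the real places}\label{sec:real}
Let $\lambda$ be totally real of degree $d$, with $M_\ell(\lambda)\ne0$, and suppose that $\lambda\notin\Lambda_\ell$. Then $X\subset\Q(\lambda)$ contains
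\[
t_0=2\psi/\lambda\ne0,\qquad\text{where }\psi=M_\ell(\lambda)/M_{\ell+2}(\lambda).
\]
Let $\overline X$ be the closure of $X$ in $\Q(\lambda)\otimes\R=\R^d$. For any absolute value and $a_1\ne0$,
\begin{equation}\label{eq:limit}
R(a)\to1/a_1\quad\text{as }a_2,\dots,a_{\ell-1}\to\infty .
\end{equation}
Taking $t_2=\dots=t_{\ell-1}=nt_0$ with $n\to\infty$, we get $g(X)\subset\overline X$. By Lemma \ref{lem:cone}, the set $S=\lambda\overline X$ is a closed convex cone which contains $-1/s$ together with each of its invertible elements $s$.

For such an $s$, and any $r>0$ that is not a coordinate of $s^2$, the cone contains
\[
-\frac1{s-r/s}=\frac{s}{r-s^2}.
\]
Let $r$ increase to a coordinate $r_0$ of $s^2$, and multiply by $r_0-r$. The limit equals $-s$ in the coordinates where $s^2=r_0$, and zero in the others. Summing over the distinct $r_0$ gives $-s\in S$. Therefore $\overline X=F\otimes\R$, where $F$ is the rational span of $X$, and Lemma \ref{lem:group} applies. In particular $X$ is a group.

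Next we show that $F$ is a field containing $\mu$. By Lemma \ref{lem:cone}, the space $V=\lambda F$ contains $\lambda$ and $1/\lambda$ and is closed under inversion. For nonzero $v,w\in V$ it thus contains $(1/w-\epsilon v)^{-1}$ for small rational $\epsilon$. Differentiating gives $w^2v\in V$, and polarizing gives $ww'v\in V$ for $w'\in V$. With $v=1/\lambda$ this says that $F$ is closed under products. So $F$ is a subfield of $\Q(\lambda)$, and it contains $1/\mu$.

We note a by-product. For $\lambda\in\Q\setminus\Z$ we have $\overline X=\R$, so the resolvent $1/(\lambda-\sigma_T(\lambda))$ can be made arbitrarily large. Hence $\Lambda_\ell$ is dense in $\R$.

\subsection{Sufficiency: the primes}
Now let $\lambda$ satisfy all the conditions of Theorem \ref{thm:und}, and suppose that $\lambda\notin\Lambda_\ell$. Then $\lambda\ne0$, so $M_\ell(\lambda)\ne0$ by (i), and Section \ref{sec:real} applies. For a prime $\fp$ of $F$ above $p$, we extend its absolute value to $\Q(\lambda)$. Here $O(r)$ denotes a quantity of absolute value at most $|r|$.

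\begin{lemma}\label{lem:bounded}
The set $X$ is bounded at no more than one prime $\fp$ of $F$. At such a prime, $F_\fp=\Q_2$ and $|t_0|\ge1$.
\end{lemma}

\begin{proof}
Suppose that $X$ is bounded at $\fp$. Its closure $Y$ in $F_\fp$ is then a compact open $\Z_p$-module.

\emph{Step 1: an inequality.} Fix $t_2,\dots,t_{\ell-1}\in X$ and put $a_j=\lambda(1-t_j)$. By \eqref{eq:R}, the map $t_1\mapsto R(a)/\lambda$ has derivative $(P+1)^2/K^2$, and it is constant or a M\"obius map. It sends the infinite set $X$ into itself, so it is defined over $F$ and sends $Y$ into $Y$. Lemma \ref{lem:contract} and continuity give
\begin{equation}\label{eq:key}
|P+1|\le|K|\qquad\text{for all }t_1,\dots,t_{\ell-1}\in Y.
\end{equation}
The same holds for $\tilde P$ by symmetry. Hence $|\psi|\le1$, and all elements of $\lambda X$ have absolute value at most $1$.

\emph{Step 2: $|2\psi|<1$.} Otherwise $p$ is odd, and the image $H$ of $\lambda X$ in the residue field of $\Q(\lambda)$ is a group with at least three elements. We work in that field and put $W=\lambda+H$. Choose $a_{\ell-1},\dots,a_2\in W$ in this order so that $[a_j,\dots,a_{\ell-1}]\notin\{0,-1\}$. This is possible because each bracket is an affine function of $a_j$ whose slope is the previous bracket (initially $1$).

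Then $P\ne0,-1$, and by \eqref{eq:key} $K$ does not vanish for $a_1\in W$. So $R=\alpha+\beta/(a_1-\pi)$ with $\beta\ne0$ and $\pi\notin W$. This map sends $W$ injectively into $H$, hence onto $H$. The elements of $H$ sum to zero and $p$ divides $|W|$. Therefore $\sum_{a\in W}(\pi-a)^{-1}=0$, which means that $\pi$ is a critical point of $\prod_{a\in W}(x-a)$. But the derivative of this polynomial has degree less than $|W|$ and takes the same nonzero value at all points of the coset $W$. It is thus a nonzero constant, a contradiction.

\emph{Step 3: $|\lambda|<1$.} If $|\lambda|=1$, then $|M_\ell(\lambda)|=1$ by (i). Since $|\psi|\le1$, also $|M_{\ell+2}(\lambda)|=1$. So $|\psi|=1$, and $p=2$ by Step 2. Now (ii) gives $|U_{\ell-1}(\lambda)|<1$, contradicting (c).

\emph{Step 4: $\ell$ is odd.} Suppose that $\ell=2m$. For $a_j=\lambda b_j$ with $|b_j|\le1$, the expansion of the determinants over matchings gives
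\begin{gather*}
K=(-1)^{m-1}\lambda B+O(\lambda^3),\qquad P=(-1)^{m-1}(1-\lambda^2Q)+O(\lambda^4),\\
B=\sum_{j\ \rm odd}b_j,\qquad Q=\sum_{i\ {\rm even},\ j\ {\rm odd},\ i<j}b_ib_j.
\end{gather*}
The expansion of $\tilde P$ is that of $P$, with $i>j$ in place of $i<j$.

Let $m$ be even. By (i) and (d), $|m-1|=1$ and $|M_\ell(\lambda)|=|\lambda|$. As $|\psi|\le1$ and $M_{\ell+2}(\lambda)=\pm2+O(\lambda^2)$, we get $|\lambda|\le|2|$. Hence $t_0=\varepsilon(m-1)+O(\lambda^2/2)$ for a sign $\varepsilon$, and $t_0$ is a unit. Take
\[
b_1=1-\frac{\varepsilon m}{m-1}\,t_0,\qquad b_{\ell-2}\in\{1,\,1-t_0\},
\]
and all other $b_j=1$. These choices are allowed in \eqref{eq:key}, because $Y$ is a $\Z_p$-module. Then $B=O(\lambda^2)$, so $|K|\le|\lambda|^3$. The two values of $Q$ differ by $t_0$, so one is a unit. For that one $|P+1|=|\lambda|^2$, contradicting \eqref{eq:key}.

Let $m$ be odd. By (i) and (d), $|\lambda|\le|2|$. Take $b_1=1-t$ with $t\in X$, $|t|\le1$, and all other $b_j=1$. Then \eqref{eq:key} gives $|2|=|P+1|\le|K|\le|\lambda|$. So $p=2$, and both $\kappa=4/\lambda^2$ and $B=m-t$ are units. Moreover
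\[
P+\tilde P+2=4-\lambda^2(m-1)B+O(\lambda^4),
\]
so $R/\lambda$ has the same residue as $\kappa/(1-t)$. The residues of the elements $t\in X$ with $|t|\le1$ therefore include $0$, exclude $1$, and are stable under $t\mapsto\kappa/(1-t)$. This map permutes a finite projective line and sends $1\mapsto\infty\mapsto0$. The orbit of $0$ thus reaches $1$, a contradiction.

\emph{Step 5: conclusion.} Since $\ell$ is odd and $|\lambda|<1$, (d) gives $|\psi|=1$. So $p=2$ by Step 2. As $U_{\ell-1}(0)=\pm1$, condition (ii) implies that $x^2$ does not divide $f$ modulo $2$. By Hensel's lemma, $f$ has just one $2$-adic root of absolute value less than $1$, and that root lies in $2\Z_2$. This determines $\fp$, and gives $F_\fp=\Q_2$ and $|t_0|=|2/\lambda|\ge1$.
\end{proof}

We can now finish the proof of Theorem \ref{thm:und}. Fix $p$, and let $X_p$ be the closure of $X$ in $F\otimes\Q_p=\prod_{\fp|p}F_\fp$. Let $E$ be the product of the factors in which $X$ is unbounded, with unit element $e$.

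We claim that $E\subset X_p$, and may assume $E\neq0$. The closed $\Z_p$-module $X_p$ is the sum of a $\Q_p$-subspace and a compact module. The subspace lies in $E$ and projects nontrivially to each factor of $E$. So it contains an element $\omega$ that is invertible in $E$. By continuity, $R/\lambda$ maps tuples in $X_p$ to $X_p$ wherever $K$ is invertible. Take $t_1=t\in X_p\cap E$ with $1-t$ invertible, and $t_2=\dots=t_{\ell-1}=p^{-n}\omega$. By \eqref{eq:limit},
\[
g(t)+(1-e)t_0\in X_p,
\]
where $g$ is computed in $E$. Taking also $t=p^{-k}\omega$ with $k\to\infty$ gives $(1-e)t_0\in X_p$. Hence $X_p\cap E$ is stable under $g$, and Lemma \ref{lem:rec} proves the claim.

If $e=1$, then $1\in X_p$. Otherwise Lemma \ref{lem:bounded} shows that $1-e$ is a $\Z_2$-multiple of $(1-e)t_0=t_0-et_0\in X_p$, and again $1\in X_p$. Since $p$ was arbitrary, Lemma \ref{lem:group} gives $1\in X$. This contradicts Lemma \ref{lem:X}. \qed

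\subsection{The atoms of the irregular ensemble}

\begin{theorem}\label{thm:undens}
Let $\ell\ge3$ and $c>0$. Every point of $\Lambda_\ell$ is an atom of $\rho$. If $\ell=3$, or if $c\le1/(\ell-1)$, then $\rho$ has no other atoms.
\end{theorem}

The first statement holds because $\mathcal T$ equals any given finite rooted Husimi tree with positive probability. If $c\le1/(\ell-1)$, then $\mathcal T$ is almost surely finite, which gives the converse. It remains to take $\ell=3$, $c>1/2$ and a totally real algebraic integer $\lambda\notin\Lambda_3$, and to show that infinite trees create no atom at $\lambda$.

\subsubsection*{Boundary values}
Let $G(z)$ be the resolvent of $\mathcal T$ at the root, and put $y=G/(1+G)$. For a triangle at the root, let $w$ be one plus the self-energy of its branch. In these variables the resolvent equations are
\begin{equation}\label{eq:yw}
y=\frac1{z+1-\sum_i(w_i-1)},\qquad w=\frac1{1-y_1-y_2}.
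\end{equation}
The sum has a Poisson$(c)$ number of terms, and the inputs are independent copies of $w$ and of $y$, respectively.

Each of $G,y,w$ is a real constant plus $\int(z-x)^{-1}d\nu(x)$, for a finite positive measure $\nu\ne0$. Following \cite[Section 2.2]{S20}, we assign values at $\lambda$ to such a function. Its value is $\infty$ if $\nu(\{\lambda\})>0$. If $\beta=\int(x-\lambda)^{-2}d\nu<\infty$, the function equals $s-i\beta\eta+o(\eta)$ at $z=\lambda+i\eta$, and its value is the real number $s$. Otherwise it has no value. The equations \eqref{eq:yw} obey three rules.
\begin{itemize}
\item If some input is $\infty$, the output is $0$.
\item If all inputs are real, the output is the nonzero number, or $\infty$, given by the formula at $z=\lambda$.
\item In the remaining case the output has no value.
\end{itemize}
The first two rules follow by expanding in $\eta$. In the last case the denominator $D$ satisfies $\eta D\to0$ and $\operatorname{Im}D/\eta\to\infty$, which excludes every value. The same rules show that if $G$ has value $\infty$, then $y$ has value $1$. From now on $y$ and $w$ denote values.

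The assumption $\lambda\notin\Lambda_3$ enters through two facts.
\begin{itemize}
\item[(F1)] If each of the two subtrees of a triangle is finite or has $y=0$, then $w\ne\infty$.
\item[(F2)] If each branch at the root is finite or has $w=0$, then $y\ne\infty$.
\end{itemize}
In (F1), $w-1$ equals $R(a_1,a_2)$, $1/a_j$ or $0$, and these are finite by Lemma \ref{lem:X}. In (F2), let the finite branches form the tree $T$ and let there be $k$ others. If $y=\infty$, then $f$ divides $\phi_T+(k+1)\phi_T^\circ$. By \eqref{eq:mod2} this polynomial is $(x+k+1)U_2^n$ modulo $2$. So (ii) holds, and Theorem \ref{thm:und} gives $\lambda\in\Lambda_3$, which is false. In particular, finite trees have real nonzero $y$.

\subsubsection*{Frequent values}
Call a value of $y$, or of $w$, \emph{frequent} if it is taken with positive probability. We split the outcomes into five classes, with probabilities
\begin{itemize}
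\item $q$ that $\mathcal T$ is finite, so that $q=e^{-c(1-q^2)}<1$;
\item $\xi$ that $\mathcal T$ is infinite and $y$ is real, nonzero and frequent;
\item $\delta$ that $y=0$, and $\gamma$ that $y=\infty$;
\item $h$ that $y$ has no value or an infrequent one.
\end{itemize}
We shall prove that $\xi=\delta=\gamma=0$. This suffices: an atom at $\lambda$ would make $y=1$ frequent, so this value would be taken by a finite tree, and that tree would have the eigenvalue $\lambda$.

Put $u=q+\xi+\gamma$, $v=q+\xi+\delta$ and $\alpha=c\,\mathbb P(w=\infty)$. Then $u+h=1-\delta=e^{-\alpha}$.

Suppose that no input in \eqref{eq:yw} is $\infty$. If all inputs are frequent, the output lies in a countable set, so it is almost surely frequent. Otherwise the output has no value, or it is an injective function of an infrequent input once the others are given. In both cases it is almost surely not frequent. So $w$ fails to have a frequent value with probability $(v+h)^2-v^2$, and
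\begin{equation}\label{eq:u}
u=(u+h)\,e^{-ch(2v+h)}.
\end{equation}
By (F1), $w=\infty$ requires two real frequent inputs, at least one of them from the class $\xi$. By (F2), $y=\infty$ requires that all $w_i$ be real and frequent, and that some infinite branch have $w_i\ne0$. Hence
\begin{equation}\label{eq:poles}
\alpha\le2c\xi,\qquad \gamma\le u\,c\,(v^2-q^2).
\end{equation}

Let $L(s,t)=\int_0^1s^\tau t^{1-\tau}d\tau$ be the logarithmic mean, equal to $(t-s)/\log(t/s)$ for $s\ne t$. We claim that
\begin{equation}\label{eq:stab}
c\,(2v+h)\,L(u,u+h)\le1 .
\end{equation}
If $h>0$, equality holds by \eqref{eq:u}. If $h=0$, we use resampling, as in the bivariate uniqueness method of \cite{AB}. Let $p_n$ be the probability that $y$ changes when all subtrees rooted in generation $n$ are resampled. Since $y$ is a measurable function of $\mathcal T$ with countably many values, $p_n\to0$.

The value at the root changes if exactly one vertex of the first generation changes its value, its partner in the triangle is not $\infty$, and no other triangle has $w=\infty$. Indeed, the root value is then a M\"obius function of the changed value. Therefore
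\[
p_{n+1}\ge2c\,p_n(1-\gamma-p_n)\,e^{-\alpha-2cp_n}=(2cuv-o(1))\,p_n .
\]
All $p_n$ are positive. This is true for $n=0$ since $y$ is not constant, and it follows inductively by considering a single triangle in which the partner carries no further cycle. So $2cuv\le1$, which is \eqref{eq:stab}.

In both cases \eqref{eq:stab} gives $2cuv\le1$. The second bound in \eqref{eq:poles} then yields
\begin{equation}\label{eq:gamma}
\gamma\le v-q=\xi+\delta.
\end{equation}

\subsubsection*{Solving the inequalities}
Write $L_0=L(q,1)$, $L_1=L(u,u+h)$, $r=1/(1+q)$ and $\Delta=\delta-\gamma$. The equation for $q$ says that $c(1+q)L_0=1$. Since $2v+h=1+q+\xi+\Delta$, inequality \eqref{eq:stab} becomes
\begin{equation}\label{eq:prod}
(1+r\Delta+r\xi)\,L_1/L_0\le1.
\end{equation}
Put $k=(L_0-q)/(1-q)$. From $q<L_0\le(1+q)/2$ we get $0<k\le rL_0\le1/2$. The function $L$ is concave and homogeneous, hence superadditive. We have $(u,u+h)=t(q,1)+(u-tq)(1,1)$ with $t=h/(1-q)\le1$, and so
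\[
L_1\ge u+kh=L_0+(1-k)(\xi+\gamma)-k\delta\ge L_0+(1-k)\xi-k\Delta .
\]
If $\Delta<0$, then $L_1>L_0$, while $\Delta+\xi\ge0$ by \eqref{eq:gamma}. This contradicts \eqref{eq:prod}. So $\Delta\ge0$. Using $k\le rL_0$ and then $1/L_0\ge2r$, we obtain
\[
1\ge(1+r\Delta+r\xi)\big(1-r\Delta+(1/L_0-r)\xi\big)\ge1-r^2\Delta^2+\xi/L_0 .
\]
As $1/L_0\ge c$, this gives $c\xi\le\delta^2$. By \eqref{eq:poles}, $-\log(1-\delta)\le2\delta^2$. But $1/(1-s)>4s$ on $[0,1)$ except at $s=1/2$, so $\delta=0$. Then $\xi=0$, and $\gamma=0$ because $\Delta\ge0$. This proves Theorem \ref{thm:undens}. \qed

\section{Spectral analysis of directed Husimi graphs}

We again treat finite trees first and the ensemble second. This time the primes impose no condition beyond integrality, and the only obstruction is a sign.

\subsection{The eigenvalues of directed Husimi trees}

\begin{theorem}\label{thm:dir}
For $\ell\ge3$, the set $\vec\Lambda_\ell$ of eigenvalues of finite directed Husimi trees consists of the algebraic integers $\lambda$ such that no conjugate of $\lambda^\ell$ is a negative real number.
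\end{theorem}

\begin{proof}
The only directed cycles of a tree $T$ on $n$ vertices are its $\ell$-cycles. If $m_k$ counts the sets of $k$ vertex-disjoint ones, then
\begin{equation}\label{eq:match}
\phi_T(x)=x^n\sum_{k\ge0}m_k\,(-x^{-\ell})^k .
\end{equation}
This cannot vanish when $x^\ell<0$. Conjugates of eigenvalues are eigenvalues, so the condition is necessary.

Conversely, let $\lambda$ satisfy the condition and suppose that $\lambda\notin\vec\Lambda_\ell$. Put $\mu=\lambda^\ell$ and $F=\Q(\mu)$. By Lemma \ref{lem:X}, $X\subset F$ and
\begin{equation}\label{eq:two}
\frac1{\mu(1-t)(1-t')}\in X\qquad\text{for all }t,t'\in X.
\end{equation}
In particular $g(X)\subset X$, so Lemma \ref{lem:cone} applies. Let $C$ be the set defined there. For nonzero $t,t'\in C$, use \eqref{eq:two} by continuity at $nt,nt'$, multiply by $n^2$ and let $n\to\infty$. This gives $1/(\mu tt')\in C$, and Lemma \ref{lem:cone} then gives $-tt'\in C$. So $-C$ is closed under sums, products and positive rational multiples, and it contains $1$ and $y=-1/\mu$. Its closure in $F\otimes\R$ contains all polynomials in $y$ with nonnegative coefficients.

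We now use an observation that goes back to Poincar\'e. Each conjugate $y_j$ of $y$ lies outside $[0,\infty)$, so $\operatorname{Re}y_j^n\le0$ for some $n=n_j\ge1$. Then $y_j$ is a root of
\[
x^{2n}-2\operatorname{Re}(y_j^n)\,x^n+|y_j|^{2n}.
\]
The product of these polynomials has nonnegative coefficients and a positive constant term, and it vanishes at $y$ in $F\otimes\R$. Hence $-1$ is a polynomial in $y$ with nonnegative coefficients. The same then holds for every element of $\R[y]=F\otimes\R$, so $X$ is dense there.

By Lemma \ref{lem:group}, each $X_p$ is an open group. By continuity it is stable under $g$, so it equals $F\otimes\Q_p$ by Lemma \ref{lem:rec}. Lemma \ref{lem:group} now gives $1\in X$, a contradiction.
\end{proof}

Since \eqref{eq:match} is the matching polynomial of an $\ell$-uniform hypertree, the theorem also lists all zeros of these polynomials. The set $\vec\Lambda_\ell$ is dense in the complex plane, because it contains all $\ell$-th roots of the non-real elements of $\Z[\sqrt2,i]$.

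\subsection{The absence of a spectral boundary}

\begin{theorem}\label{thm:direns}
Consider the directed irregular ensemble with $\ell\ge3$ and $c>0$, and fix $\lambda\in\mathbb C$. If $\lambda\in\vec\Lambda_\ell$, there is a $\kappa>0$ such that $\dim\ker(\lambda-A)\ge\kappa N$ with probability tending to one. Otherwise $N^{-1}\dim\ker(\lambda-A)\to0$ in probability.
\end{theorem}

It follows that any limit of the eigenvalue distribution has an atom at every point of $\vec\Lambda_\ell$, and that its support is the whole plane.

\begin{proof}
By local convergence, any given Husimi tree occurs as a connected component a linear number of times. This proves the lower bound.

For the upper bound we may assume that $\lambda$ is an algebraic integer. Conjugates have eigenspaces of equal dimension, so by Theorem \ref{thm:dir} we may also assume $\lambda^\ell<0$. We combine averaging over phases, as in \cite{GG}, with the determinant bound of L\"uck \cite{Luck}.

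Take a variable $z_{i\alpha}$ for each vertex $i$ of each included cycle $\alpha$. Give the edge $i\to j$ of $\alpha$ the weight $z_{i\alpha}/z_{j\alpha}$, and call the weighted matrix $A(z)$. Expand $\det(\lambda-A(z))$ over families of vertex-disjoint directed cycles. A family contributes a constant exactly when it leaves each of its vertices along the same $\alpha$ by which it entered, that is, when it consists of included cycles. So the constant term has the form \eqref{eq:match} and is nonzero. We can therefore choose roots of unity $z_{i\alpha}$ for which the determinant does not vanish.

Let $B$ be the direct sum of the images of $\lambda-A(z)$ under all embeddings of the field $\Q(\lambda,z)$. Let $B_0$ be the same sum with every $z_{i\alpha}$ replaced by $1$. Denote by $\nu$ and $\nu_0$ the eigenvalue distributions of $B^*B$ and $B_0^*B_0$. Then $\nu_0(\{0\})=N^{-1}\dim\ker(\lambda-A)$. Since $\det B$ is a nonzero integer, $\int\log x\,d\nu\ge0$. Hence, for $0<\epsilon<1$,
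\[
\nu([0,\epsilon])\le\frac{1}{\log(1/\epsilon)}\int x\,d\nu(x),
\]
and the last integral is bounded in probability.

It remains to see that the L\'evy distance between $\nu$ and $\nu_0$ tends to zero in probability. Delete the cycles through vertices that lie on more than $D$ cycles. For large $D$ this is a perturbation of arbitrarily small relative rank, so it moves both distributions arbitrarily little. Afterwards both have bounded support. The weights multiply to $1$ around each included cycle, so on any neighbourhood that is a Husimi tree they can be removed by a diagonal unitary conjugation. All but $o(N)$ neighbourhoods of a fixed radius are of this kind. Each moment of the two distributions thus differs by $o(1)$, which proves the claim. Letting $N\to\infty$ and then $\epsilon\to0$ completes the proof.
\end{proof}

These eigenvalues are not confined to small components. Let $T$ have the eigenvalue $\lambda$, and form a branch consisting of a cycle with $T$ attached at a vertex other than the root. By \eqref{eq:cycle}, the branch without its root has an eigenvector for $\lambda$. If two copies of the branch are attached at one vertex of any graph, the difference of the two vectors is an eigenvector of the resulting graph.

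\section{Conclusion}

We have found all eigenvalues of finite Husimi trees, directed and undirected, for every $\ell\ge3$. They show that the formulas of \cite{BMN} for regular graphs have no direct analogue in the Poissonian ensemble, however large the mean connectivity. The undirected spectrum is not given by a density on any interval, and no curve encloses the directed spectrum.

Two questions remain. For undirected graphs with $\ell\ge4$ and $c>1/(\ell-1)$, we have not excluded further atoms coming from eigenvectors of infinite support. For directed graphs, our upper bound concerns eigenspaces, and we have not bounded algebraic multiplicities outside $\vec\Lambda_\ell$.

\appendix
\section{Additive sets that are stable under M\"obius maps}\label{app}

As before, $g(t)=1/(\mu(1-t))$.

\subsection{Real closures}

\begin{lemma}\label{lem:group}
Let $F$ be a finite-dimensional rational vector space. Let $X\subset F$ contain $0$, be closed under addition and be dense in $F\otimes\R$. Then $X$ is a group, and its closure $X_p$ in $F\otimes\Q_p$ is an open $\Z_p$-module. An element of $F$ that lies in every $X_p$ lies in $X$.
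\end{lemma}

\begin{proof}
For $t\in X$, the point $-t$ lies inside a simplex with vertices in $X$, and its barycentric coordinates are rational. So $-nt\in X$ for some $n\ge1$, and $-t=-nt+(n-1)t\in X$. The group $X$ contains a lattice $\Gamma$ of full rank, so $X_p$ contains the open module $\Gamma\otimes\Z_p$. If $v\in F\cap X_p$, then $v-t\in\Gamma\otimes\Z_p$ for some $t\in X$. Hence $nv\in X$ for some $n$ prime to $p$. If this holds for all $p$, then $v$ has order one in $F/X$.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $F$ be a number field and $0\ne\mu\in F$. Let $X\subset F\setminus\{1\}$ contain $0$ and be closed under addition. Let $C$ be the set of elements of $F$ in the closure of $X$ in $F\otimes\R$, and assume that $g(X)\subset C$. Then $C$ contains $1/\mu$ and $-1$, and it is closed under sums, positive rational multiples and $t\mapsto-1/(\mu t)$ for $t\neq0$.
\end{lemma}

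\begin{proof}
By continuity, $C$ is closed under addition and $g(C\setminus\{1\})\subset C$. For $0\ne t\in C$ and rational $r>0$, it contains $\lim_n\lfloor rn\rfloor g(nt)=-r/(\mu t)$. Applying this to $-1/(\mu t)$ in place of $t$ gives $rt\in C$. Applying it to $g(0)=1/\mu$ gives $-1\in C$.
\end{proof}

\subsection{$p$-adic closures}

\begin{lemma}\label{lem:rec}
Let $E$ be a finite product of finite extensions of $\Q_p$, and let $\mu\in E$ have nonzero integral coordinates. Let $Y\subset E$ be an open additive subgroup such that $g(t)\in Y$ whenever $t\in Y$ and $1-t$ is invertible. Then $Y=E$.
\end{lemma}

\begin{proof}
Let $\overline Y$ be the closure of $Y$ in the product of the projective lines over the factors of $E$. The elements $t$ with $1-t$ invertible are dense in $Y$, so $g(\overline Y)\subset\overline Y$. The map
\[
g(g(t))=\frac{1-t}{\mu-1-\mu t}
\]
is given by an integral matrix of determinant $1$. Such matrices form a compact group, so some sequence of positive powers of $g$ converges to $g^{-1}$. Hence $\overline Y$ contains $g^{-1}(Y)$, which is a neighbourhood of $(\infty,\dots,\infty)$. Since $Y$ is closed in $E$, it contains all elements whose coordinates are all large enough. Every element of $E$ is a difference of two of these.
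\end{proof}

\begin{lemma}\label{lem:contract}
Let $Y$ be a compact open additive subgroup of a finite extension $E$ of $\Q_p$. If a M\"obius map $\varphi$ over $E$ sends $Y$ into $Y$, then $|\varphi'|\le1$ on $Y$.
\end{lemma}

\begin{proof}
For affine $\varphi$, compare diameters. Otherwise $\varphi(t)=\alpha+\beta/(t-\pi)$ with $\pi\notin Y$. Normalize the absolute value and the Haar measure so that a closed disc of radius $r\in|E^\times|$ has measure $r$. If such a disc meets $Y$, it does so in a coset, whose measure $m(r)$ depends only on $r$.

Let $r$ be the distance from $\pi$ to $Y$, and put $r'=|\beta|/r$. The maximum of $|\varphi'|$ on $Y$ is $r'/r$. Suppose that $r'>r$. Let $D$ be the disc of radius $r$ around $\pi$, and $D'$ the disc of radius $r'$ around $\alpha$. Then $\varphi(Y)\subset Y\cap D'$.

As $D'$ splits into $r'/r$ discs of radius $r$, we have $m(r')\le(r'/r)m(r)$. On the other hand, $|\varphi'|=r'/r$ on $Y\cap D$, so $\varphi(Y\cap D)$ already has measure $(r'/r)m(r)$. Hence $m(r')=(r'/r)m(r)$, and the open set $\varphi(Y\setminus D)$ has measure zero. This forces $Y\subset D$, and so $m(r')=m(r)$, a contradiction.
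\end{proof}

\end{document}
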